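# The ratio of the unstructured to the structured condition number for Gaussian symmetric Toeplitz constraints and smooth solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two normwise condition numbers of the equality constrained linear least squares problem: the unstructured one and the Toeplitz structured one. The constraint matrix is a symmetric Toeplitz matrix of order $n$ whose first row consists of independent standard normal variables. Perturbations are measured in the Frobenius norm, and the solution $x$ satisfies a discrete Lipschitz condition and $\|x\|_2\ge n$. We prove that, with probability tending to one, the unstructured condition number is $n^{1/2+o(1)}\|x\|_2$ and exceeds the structured one by a factor between $n^{3/4-o(1)}$ and $n^{1+o(1)}$. If the first and last entries of $x$ are also small, the factor is $n^{1+o(1)}$. In that case the matrix responds to Toeplitz perturbations, up to a factor $n^{o(1)}$, like a multiple of an orthogonal matrix with the same norm, although its own condition number is $n^{1+o(1)}$.

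**Keywords** Linear least squares problem · Equality constraint · Structured condition number · Random Toeplitz matrix · Smallest singular value

**Mathematics Subject Classification** 65F35 · 65F20 · 15B05 · 60B20

## 1 Introduction and preliminaries

Given matrices $A,B$ with $n$ columns and vectors $b,d$, the equality constrained linear least squares problem is
$$
\text{LSE:}\qquad \min_{Bx=d}\|b-Ax\|_2 .
$$
Li and Wang [10] derived the condition number $\kappa$ of a linear function $L^Tx$ of the solution, and its counterpart $\kappa^S$ for perturbations with a linear structure. In their Example 5.2, $L=I_n$, all weights equal one, $A$ and $B$ are Gaussian Toeplitz matrices of order $n$, and $x=(1,2^2,\dots,n^2)^T$. Since $B$ is then square and invertible, $x=B^{-1}d$, and their formulae reduce to
$$
\kappa=\|B^{-1}\|_2\big(\|x\|_2^2+1\big)^{1/2},\qquad
\kappa^S=\max_{\Delta B\ \text{Toeplitz},\ \Delta d}\frac{\|B^{-1}(\Delta d-\Delta B\,x)\|_2}{\big(\|\Delta B\|_F^2+\|\Delta d\|_2^2\big)^{1/2}} . \tag{1.1}
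$$
They observed that $\kappa/\kappa^S$ grows with $n$, and left the analysis of this ratio open.

The ratio measures how much accuracy can be gained by preserving structure, and it has been studied for linear systems and least squares problems [8,14,19]. Rump [14] and Rump and Sekigawa [15] showed that it can be exponentially large for special Toeplitz systems. Böttcher and Grudsky [5] showed that it is rarely more than polynomial when $x$ is random. These results do not determine its size for a random matrix.

For random Toeplitz matrices, condition numbers and small singular values were studied in [12,13]. The Wegner estimate of Sen and Virág [16] bounds the inverse from above in the symmetric Gaussian case. Numerical work [3,4] indicates that the eigenvectors are multifractal in frequency, so they cannot be treated as generic unit vectors. We know of no earlier proof of a growth rate of $\kappa/\kappa^S$ for such matrices.

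In this paper $B=(t_{|i-j|})_{i,j=1}^n$, where $t_0,\dots,t_{n-1}$ are independent standard normal variables. For a fixed $C_0\ge1$, we assume that
$$
|x_{j+1}-x_j|\le C_0n^{-3/2}\|x\|_2\quad(1\le j<n),\qquad \|x\|_2\ge n. \tag{1.2}
$$
The vector used in [10] satisfies (1.2). If the dominant singular vector of $B^{-1}$ were generic, one would expect a ratio of order $\sqrt n$. We prove that it is much larger. With probability tending to one,
$$
n^{3/4-o(1)}\le \kappa/\kappa^S\le n^{1+o(1)},
$$
and
$$
\kappa/\kappa^S=n^{1+o(1)}\qquad\text{if also }\ |x_1|+|x_n|\le C_0n^{-3/4}\|x\|_2 .
$$
The second statement applies, for example, to $x_j=j(n+1-j)$. For the vector of [10] we prove only the first. The experiment in [10] does not say whether its matrices are symmetric, and our proof requires symmetry.

Section 2 determines $\kappa$. Section 3 proves the main estimate, a law for the decay of $B^{-1}$ between different frequency scales. Section 4 deduces the bounds on $\kappa^S$. We borrow spectral averaging from [16,18], the eigenvalue counting argument from [6,11], and an inequality on the discrete cube from Enflo [7]. Our change of variables in Section 3 is in the spirit of the loop equations of random matrix theory [9].

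We first fix notation. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $n$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. We write $X\prec Y$ if $\mathbb P(X\le n^{\varepsilon'}Y)\to1$ for every $\varepsilon'>0$, and $X\approx Y$ if $X\prec Y\prec X$. The symbol $o_P(\log n)$ denotes a variable whose quotient by $\log n$ tends to zero in probability. Parameters that are not declared fixed may depend on $n$ in any way.

The $N(0,1)$ density is at most $\sqrt2$ times the $N(0,2)$ density. Hence, for statements that hold with probability tending to one, we may assume that $t_0$ has variance $2$. Let $d\mu=d\theta/\pi$ on $[0,\pi]$, and let $W$ be Gaussian white noise on $L^2(\mu)$. We can then take $t_j=\sqrt2\,W(\cos j\theta)$.

For a finite-dimensional space $V\subset L^2(\mu)$ of smooth real functions, define $M_V$ by
$$
\langle M_Vu,u'\rangle=W(uu'),\qquad u,u'\in V .
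$$
Split $\mathbb R^n$ into symmetric and skew-symmetric vectors, and map $v$ to $\sum_jv_je^{i(j-(n+1)/2)\theta}$, divided by $i$ in the skew case. This shows that $B$ is orthogonally similar to $\sqrt2\,(M_{V^+}\oplus M_{V^-})$. Here $V^+$ and $V^-$ are spanned by the cosines and the sines with frequencies $\frac{n-1}2,\frac{n-3}2,\dots$. Each has the form $\{e(\theta)p(\cos\theta):\deg p<k\}$, where $|k-n/2|\le1$ and $e$ is one of $1$, $\cos\frac\theta2$, $\sin\frac\theta2$, $\sin\theta$.

Fix $e$, a number $\varepsilon\in(0,1)$ and an integer $r_0$. Implied constants may depend on them. Let $\mathbf a$ be a list of at most $r_0$ points of $[0,1-n^{\varepsilon-1}]$, and let $|k-n/2|\le r_0$. We call
$$
V(k;\mathbf a)=\big\{|E(e^{i\theta})|\,e(\theta)\,p(\cos\theta):\deg p<k\big\},\qquad E(z)=\prod_{a\in\mathbf a}(1-az),
$$
an *admissible space*. Juxtaposition denotes concatenation of lists. Appending $0$ to $\mathbf a$ does not change the space.

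Let $\nu=n/2+O(1)$ be the highest frequency of the functions $e(\theta)p(\cos\theta)$. Put $\chi=e^{i\nu\theta}E/|E|$ in the two cosine cases, and multiply this by $-i$ in the two sine cases. For $u=|E|\,e\,p$, the function $\chi u$ is the value at $z=e^{i\theta}$ of the real polynomial
$$
u[z]=z^{k-1}e_0(z)E(z)\,p(s(z)),\qquad s(z)=\tfrac12(z+z^{-1}),
$$
where $e_0$ is $1$, $\frac{1+z}2$, $\frac{1-z}2$ or $\frac{1-z^2}2$, respectively. Its degree is at most $2n$ for large $n$. For $V^\pm$, its coefficients are the entries of the original vector, up to a common sign.

Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $M_V$, and set
$$
G_V(z,w)=\sum_i\frac{u_i[z]u_i[w]}{\lambda_i},\qquad K_V(z,w)=\sum_iu_i[z]u_i[w],\qquad f(k;\mathbf a)=\log|\det M_{V(k;\mathbf a)}| .
$$
Put $y(\theta)=W(1)+2\sum_{l=1}^{10n}W(\cos l\theta)\cos l\theta$. Each admissible $M_V$ is a compression of multiplication by $y$. A union bound on a grid and Bernstein's inequality give
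$$
\|M_V\|\le\|y\|_\infty\le\sqrt n\log n \tag{1.3}
$$
outside an event of negligible probability.

**Lemma 1.1.** *Let $V$ be admissible, $|z|\le1$, $0\le a<1$, and $\omega(z)=\min\{n,(1-|z|)^{-1}\}^{1/2}$. For every Borel function $\phi\ge0$ on $\mathbb R$,*
$$
\mathbb E\sum_i\phi(\lambda_i)\,|u_i[z]|^2\lesssim\omega(z)\int\phi, \tag{1.4}
$$
$$
\mathbb E\Big[|G_V(a,z)|^2\,\phi\big(G_V(a,a)\big)\Big]\lesssim\omega(z)\int\phi . \tag{1.5}
$$

*Proof.* The polynomial $u[\cdot]u'[\cdot]$ has degree at most $4n$ and equals $\chi^2uu'$ on the upper half circle. Computing its coefficients by Fourier integrals gives
$$
u[z]u'[z]=\int g\,uu'\,d\mu,\qquad \|g\|_2\lesssim\omega(z),
$$
with $g$ independent of $u,u'$.

Let $g_1$ be the real or the imaginary part of $g$, and let $A_1$ be the operator of the form $\int g_1uu'\,d\mu$. It has rank at most two. Conditioning on the part of $W$ orthogonal to $g_1$, we have $M_V=M'+tA_1$, where $t$ has density at most $\|g_1\|_2$.

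For almost every $t$, the analytic eigenvalue branches satisfy $\lambda_i'=\langle A_1u_i,u_i\rangle$. For all but finitely many $\lambda$, the polynomial $t\mapsto\det(M'+tA_1-\lambda)$ is nonzero and of degree at most two. Hence
$$
\int\sum_i\phi(\lambda_i)|\lambda_i'|\,dt\le2\int\phi .
$$
Adding the bounds for the two choices of $g_1$ proves (1.4). In particular, $M_V$ is almost surely invertible.

Similarly, $G_V(a,a)$ is a rational function of $t$ of degree at most two. Its derivative is minus the real or imaginary part of $G_V(a,z)^2$. The same change of variables proves (1.5). $\square$

Integrating (1.4) over $z=e^{i\theta}$ yields the Wegner estimate
$$
\mathbb E\sum_i\phi(\lambda_i)\lesssim\sqrt n\int\phi . \tag{1.6}
$$

**Lemma 1.2.** *For admissible $V$ and $a,c\in[0,1-n^{\varepsilon-1}]$, we have $K_V(a,c)=\dfrac1{2(1-ac)}$ up to a negligible error.*

*Proof.* Write $z=e^{i\theta}$ and $k_a=\operatorname{Re}\big(\bar\chi/(1-az)\big)$. Then $\langle k_a,u\rangle=u[a]$ for $u\in V$. Moreover, $k_a/|E|$ is the real or imaginary part of $\pm e^{-i\nu\theta}/\big(E(z)(1-az)\big)$. Truncating the Taylor series of $1/\big(E(z)(1-az)\big)$ at degree $2\nu$ causes a negligible error and produces an element of $V$. Thus, up to a negligible error,
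$$
K_V(a,c)=\langle k_a,k_c\rangle=\frac1{2(1-ac)}+\frac12\operatorname{Re}\int\frac{\bar\chi^2\,d\mu}{(1-az)(1-cz)} .
$$
Since $\bar\chi^2=\pm z^{-2\nu}\bar E/E$, the last term involves only Taylor coefficients of order at least $2\nu$, and it is negligible. $\square$

Finally, we recall two identities for orthogonal polynomials [1,17]. Consider the functional $p\mapsto W\big(|E|^2e^2p(\cos\theta)\big)$. Let $D_k$ be its Hankel determinant of order $k$, and $\pi_k$ its monic orthogonal polynomial of degree $k$. Let $D_k[s_1,\dots,s_r]$ be the Hankel determinant after inserting the factor $\prod_i(s_i-\cos\theta)$. Christoffel's formula states that
$$
\frac{D_k[s_1,\dots,s_r]}{D_k}=\frac{\det\big(\pi_{k+j-1}(s_i)\big)_{i,j=1}^r}{\prod_{i<j}(s_j-s_i)} . \tag{1.7}
$$
The Christoffel–Darboux formula identifies $D_{k-1}[s_1,s_2]/D_k$ with the reproducing kernel of the functional on polynomials of degree less than $k$. Both are algebraic identities in the moments and require only that the determinants involved be nonzero.

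Now $\det M_V$ is $D_k$ divided by the same determinant with $\mu$ in place of $W$. Therefore, for $V=V(k;\mathbf a)$,
$$
f(k-1;\mathbf a\,ac)-f(k;\mathbf a)=\log\left|\frac{G_V(a,c)}{K_V(a,c)}\right| , \tag{1.8}
$$
where the cases $a=0$ and $c=0$ follow by continuity. Also, $\beta(z,w)=(z-w)(1-zw)G_V(z,w)$ is an antisymmetric kernel of rank two. Hence it satisfies the Plücker relation
$$
\beta(z,w)\beta(a,c)=\beta(z,a)\beta(w,c)-\beta(z,c)\beta(w,a). \tag{1.9}
$$

## 2 The unstructured condition number

**Theorem 2.1.** *For the symmetric Gaussian Toeplitz matrix $B$, we have $\|B\|_2\approx n^{1/2}$ and $\|B^{-1}\|_2\approx n^{1/2}$. Consequently $\kappa\approx n^{1/2}\|x\|_2$, uniformly in $\|x\|_2\ge1$.*

*Proof.* The first column of $B$ and (1.3) give $\|B\|_2\approx n^{1/2}$, and (1.6) gives $\|B^{-1}\|_2\prec n^{1/2}$. Let $H=n^{-1/2}M_{V^+}$, and let $N(t)$ count its eigenvalues in $[-t,t]$. It remains to show that $\mathbb P(N(2t)>0)\to1$ for $t=n^{\varepsilon-1}$.

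The quadrature rule with equal weights at $\theta_j=(j-\frac12)\pi/n$ is exact for cosine polynomials of degree less than $2n$. Define $v_j\in V^+$ by $\langle v_j,u\rangle=n^{-1/2}u(\theta_j)$. Then
$$
\sum_{j=1}^nv_jv_j^T=I,\qquad H=\sum_{j=1}^ng_j\,v_jv_j^T,
$$
with independent standard normal $g_j$.

*Step 1: $\mathbb EN(t)\gtrsim nt$ for all $t\le1$.* Let $|\lambda|\le1$, $R_{jl}=\langle(H-\lambda)^{-1}v_j,v_l\rangle$, and $\theta_j\in[\pi/4,3\pi/4]$. Since $\partial R_{jj}/\partial g_l=-R_{jl}^2$, the proof of (1.5) gives
$$
\mathbb E\big[R_{jl}^2;\ |R_{jj}|\le c\big]\lesssim c .
$$

Take a fixed smooth even bump function $\varphi\ge0$ supported in $[-\frac14,\frac14]$. Let $\psi\in V^+$ be proportional to $\sum_p\varphi(p/n)\cos p\theta_j\cos p\theta$, where $p$ runs over the frequencies of $V^+$ and their negatives, and normalize it by $\langle\psi,v_j\rangle=1$. Poisson summation gives $\sum_l|\langle\psi,v_l\rangle|\lesssim1$. We have
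$$
\sum_l(g_l-\lambda)\langle\psi,v_l\rangle R_{jl}=1 .
$$
Taking the expectation over the event $|R_{jj}|\le c$ and using Cauchy–Schwarz gives $\mathbb P(|R_{jj}|\le c)\lesssim\sqrt c$. So $g_j^*(\lambda)=g_j-1/R_{jj}$ is bounded by a constant with probability at least $1/2$.

For almost every $\lambda$, the number $g_j^*(\lambda)$ is the unique value of $g_j$ that makes $\lambda$ an eigenvalue. Also $\partial\lambda_i/\partial g_j=\langle v_j,u_i\rangle^2$ for the eigenvalues of $H$. A change of variables therefore yields
$$
\mathbb E\big\langle 1_{[-t,t]}(H)v_j,v_j\big\rangle=\frac1{\sqrt{2\pi}}\int_{-t}^t\mathbb E\,e^{-g_j^*(\lambda)^2/2}\,d\lambda\gtrsim t .
$$
Summing over $j$ proves the claim.

*Step 2: independent blocks.* Divide the indices into $q=\lfloor\log n\rfloor$ intervals $\alpha$ of nearly equal length, and put $A_\alpha=\sum_{j\in\alpha}v_jv_j^T$. The nonzero eigenvalues of $A_\alpha(I-A_\alpha)$ are the squared nonzero singular values of $(\langle v_j,v_l\rangle)_{j\in\alpha,\,l\notin\alpha}$. By Christoffel–Darboux, this block is a matrix of rank at most two with bounded entries, divided entrywise by $\cos\theta_j-\cos\theta_l$.

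Split its rows dyadically into $O(\log n)$ groups, so that the diameter of each group of cosines is at most its distance to the cosines of the columns. In each group, expand the reciprocal of the denominator in a geometric series and keep $O(\log n)$ terms. This shows that at most $O(\log^2n)$ singular values exceed $n^{-10}$; compare [2]. Thus $A_\alpha$ has $O(\log^2n)$ eigenvalues in $(n^{-10},1-n^{-10})$.

Let $V_\alpha$ be the spectral subspace of $A_\alpha$ for the eigenvalues at least $1-n^{-10}$. Since $\sum_\alpha A_\alpha=I$, taking traces gives $\sum_\alpha\dim V_\alpha\ge\dim V^+-O(\log^3n)$. A unit vector $u\in V_\alpha$ satisfies $\sum_{j\notin\alpha}\langle u,v_j\rangle^2\le n^{-10}$. Hence the spaces $V_\alpha$ are mutually orthogonal up to $O(n^{-5})$.

Let $H_\alpha$ be the compression of $\sum_{j\in\alpha}g_jv_jv_j^T$ to $V_\alpha$, and let $N_\alpha$ count its eigenvalues in $[-t,t]$, where now $t=n^{\varepsilon-1}$. The $N_\alpha$ are independent. When $\max_j|g_j|\le\sqrt n$, the eigenvalues of the compression of $H$ to $\sum_\alpha V_\alpha$ are within $O(n^{-3})$ of those of $\bigoplus_\alpha H_\alpha$. Interlacing then gives
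$$
N(t/2)-O(\log^3n)\le\sum_\alpha N_\alpha\le N(2t)+O(\log^3n). \tag{2.1}
$$
By Step 1, $\mathbb E\sum_\alpha N_\alpha\gtrsim n^\varepsilon$.

*Step 3: second moment.* We follow [6]. Let $v_j^\alpha$ be the projection of $v_j$ to $V_\alpha$. Then
$$
N_\alpha\le2\sum_{j\in\alpha}\big\langle1_{[-t,t]}(H_\alpha)v_j^\alpha,v_j^\alpha\big\rangle .
$$
By the change of variables in Step 1, the average of the $j$-th term over $g_j$ is $O(t)$. Resampling $g_j$ gives a count that is independent of $g_j$ and is at least $N_\alpha-1$. Hence
$$
\mathbb EN_\alpha\lesssim n^\varepsilon/q,\qquad \mathbb EN_\alpha(N_\alpha-1)\lesssim(n^\varepsilon/q)^2 .
$$
So $\operatorname{Var}\sum_\alpha N_\alpha=o(n^{2\varepsilon})$. Chebyshev's inequality and (2.1) complete the proof. $\square$

## 3 Estimates for the inverse kernel

By (1.8), the values of $G_V$ at real points are governed by differences of the log-determinants $f(k;\mathbf a)$. We show that the law of these differences is almost unchanged when a point is appended to every list. We also show that they are almost periodic in the multiplicities of the points, once a linear term is removed. These two properties force concentration.

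**Lemma 3.1.** *The difference of the values of $f$ at any two admissible spaces with the same $e$ is $O(\log n)$ in $L^2(\mathbb P)$.*

*Proof.* By (1.3) and (1.6), $\log(n+\|M_V\|+\|M_V^{-1}\|)$ is $O(\log n)$ in $L^2$. By Lemma 1.2, the right side of (1.8) is at most $\log(C\sqrt n\,\|M_V^{-1}\|)$.

When $a=c$, the space $V'=V(k-1;\mathbf a\,aa)$ has codimension one in $V$. The Schur complement then gives
$$
|\det M_V/\det M_{V'}|\le\|M_V\|+\|M_V\|^2\|M_{V'}^{-1}\|,
$$
so (1.8) is bounded from both sides. Taking $a=c=0$ handles a change of $k$.

Finally, consider the two increments of $f$ along $(k;\mathbf a)\to(k-1;\mathbf a\,a)\to(k-2;\mathbf a\,aa)$. Each is bounded above and their sum is bounded below. This handles the addition of one point. $\square$

We shall use the following consequence. If $X$ is a sum of boundedly many such differences, then $X/\log n$ is uniformly integrable. Hence, for either sign,
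$$
\mathbb EX=o(\log n)\ \text{ and }\ \pm X\le o_P(\log n)\quad\Longrightarrow\quad X=o_P(\log n). \tag{3.1}
$$

**Lemma 3.2.** *Let $V(k_l;\mathbf a_l)$ be a bounded number of admissible spaces, let $0\le a\le1-n^{\varepsilon-1}$, and let $\Phi$ be a $1$-Lipschitz function. Then*
$$
\Big|\mathbb E\,\Phi\big((f(k_l;\mathbf a_l\,a))_l\big)-\mathbb E\,\Phi\big((f(k_l;\mathbf a_l))_l\big)\Big|\lesssim n^{-\varepsilon/4}\log^3n .
$$

*Proof.* We may assume that $\Phi$ is smooth with bounded derivatives. Put $\eta=n^{-10}$ and replace $f$ by $f_\eta=\frac12\sum_i\log(\lambda_i^2+\eta^2)$. By (1.6), the error is $O(\sqrt n\,\eta)$. We shall differentiate the first expectation in $a$.

Let $V$ be one of the spaces $V(k_l;\mathbf a_l\,a)$, let $\Pi$ be its orthogonal projection, and let $\Pi^\perp=I-\Pi$. With $z=e^{i\theta}$, set
$$
\delta=1-a,\qquad F=\frac z{1-az},\qquad h=-\operatorname{Re}F=\partial_a\log|1-az|,\qquad \xi=\operatorname{Im}F .
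$$
For a linear map $S$ from $V$ to smooth functions, define
$$
\tau(S)=\sum_i\frac{\lambda_i}{\lambda_i^2+\eta^2}\,W(u_i\,Su_i).
$$
Here the random vectors $u_i$ are expanded in a fixed orthonormal basis before $W$ is applied. A subscript $l$ indicates the space.

*Step 1: two identities.* We can move an orthonormal basis of $V$ with $a$ so that its derivative is given by $\Pi^\perp h$. Therefore $\partial_af_\eta=2\tau(\Pi^\perp h)$.

Since $\xi(0)=\xi(\pi)=0$, the operator $\mathcal D=\xi\partial_\theta+\xi'/2$ is antisymmetric. If $\widetilde\Phi$ is a smooth function of finitely many variables $W(\varphi_p)$, with bounded first and second derivatives, Gaussian integration by parts gives
$$
\mathbb E\sum_p\partial_p\widetilde\Phi\;W(\mathcal D\varphi_p)=\sum_{p,q}\mathbb E[\partial_p\partial_q\widetilde\Phi]\,\langle\mathcal D\varphi_p,\varphi_q\rangle=0 .
$$
Moreover, $\mathcal D(uv)=(\mathcal Lu)v+u(\mathcal Lv)$, where $\mathcal L=\xi\partial_\theta+\xi'/4$. Applying this to the entries of the matrices $M_V$ yields $\mathbb E\sum_l\partial_l\Phi\,\tau_l(\mathcal L)=0$. It follows that
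$$
\frac n4\,\partial_a\mathbb E\Phi=\mathbb E\sum_l\partial_l\Phi\,\Big[\tau_l(\Pi\mathcal L)+\tau_l\big(\Pi^\perp(\mathcal L+\tfrac n2h)\big)\Big]. \tag{3.2}
$$

*Step 2: the first term.* We have $\langle\mathcal Lu,u\rangle=-\frac14\int\xi'u^2\,d\mu$ and $\|\xi'\|_\infty\le\delta^{-2}$. By (1.6), $\tau(\Pi\mathcal L)$ differs from $-\frac14\operatorname{tr}(\Pi\xi')$ by $O(\delta^{-2}\sqrt n\,\eta)$ in $L^1$.

When $E=1$, the trigonometric basis and the expansion $\xi'=\sum_{j\ge1}ja^{j-1}\cos j\theta$ give $|\operatorname{tr}(\Pi\xi')|\lesssim\delta^{-2}$.

For general $E$, move the points of the list one at a time from $0$ to their values. While a point $c$ moves, $\partial_c\Pi=\Pi^\perp h_c\Pi+\Pi h_c\Pi^\perp$, where $h_c=(c-\cos\theta)/|1-cz|^2$. Multiplication by $h_c$ maps $\{u\in V:u[c]=0\}$ into $V$. So $\Pi^\perp h_c\Pi$ has rank at most one, and its norm is at most $1/(1-c)$. The total change of $\Pi$ in trace norm is therefore $O(\log n)$, and
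$$
\mathbb E|\tau(\Pi\mathcal L)|\lesssim\delta^{-2}\log n . \tag{3.3}
$$

*Step 3: the second term.* Let $u\in V$ be a unit vector. Write $\zeta=e^{-i\theta}$ and $\chi=e^{i\Theta}$. Then $u=\chi\,u[\zeta]$, and $(\mathcal L+\frac n2h)u=\chi\Psi$ with
$$
\Psi=\partial_\theta\big(\xi\,u[\zeta]\big)+m\,u[\zeta]-\tfrac n2\bar F\,u[\zeta],\qquad m=i\big(\Theta'-\tfrac n2\big)\xi-\tfrac34\xi' .
$$
Here we used $i\xi+h=-\bar F$. Let $\Psi_+$ be the part of $\Psi$ with positive frequencies. The last term of $\Psi$, which carries the factor $n$, does not contribute to $\Psi_+$.

We claim that $\Pi^\perp(\chi\Psi)$ equals $\psi=2\operatorname{Re}(\chi\Psi_+)$ up to a negligible error. First, $\psi\perp V$, because $\chi v$ is a polynomial in $z$ for every $v\in V$. Second,
$$
\frac{\chi\Psi-\psi}{|E|}=\frac{\chi}{|E|}(\Psi-\Psi_+)-\frac{\bar\chi}{|E|}\overline{\Psi_+} ,
$$
and $\chi/|E|$ is a constant multiple of $e^{i\nu\theta}/\bar E$. The first term on the right has no frequency above $\nu$, and the part of the second above $\nu$ is negligible. The left side is a real cosine or sine series of the same type as $e$. Thus $\chi\Psi-\psi$ is negligibly close to $V$, which proves the claim.

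We now estimate $\psi$. As rational functions of $\zeta$,
$$
\xi=\frac{1-\zeta^2}{2i(\zeta-a)(1-a\zeta)},\qquad \Theta'-\nu=-\frac12\sum_c\Big(\frac c{\zeta-c}+\frac{c\zeta}{1-c\zeta}\Big),
$$
where $c$ runs over the list defining $V$. Let $\Gamma$ be the boundary of the triangle with vertices $1-\frac12n^{\varepsilon-1}$ and $\frac{-1\pm i}2$. It encloses all the poles in the unit disc. For $g=\xi u[\cdot]$ or $g=mu[\cdot]$, the part of $g$ with positive frequencies is therefore
$$
\frac1{2\pi i}\oint_\Gamma\frac{g(\zeta)\,d\zeta}{e^{-i\theta}-\zeta} .
$$
On $\Gamma$, put $r=|1-\zeta|$. Then $1-|\zeta|\gtrsim r$ and $|e^{-i\theta}-\zeta|\gtrsim r+\theta$. Also $|\zeta-c|$ and $|1-c\zeta|$ are both $\gtrsim r+1-c$. Hence $|\xi|\lesssim r(r+\delta)^{-2}$ and $|m|\lesssim(r+\delta)^{-2}$, so that
$$
|\psi(\theta)|\lesssim\int_\Gamma\frac{|u[\zeta]|\,|d\zeta|}{(r+\delta)^2(r+\theta)} .
$$

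The contour formula also shows that the part of $u\psi=2\operatorname{Re}(u[z]\Psi_+)$ with frequencies above $10n$ is negligible. We may thus replace $W(u\psi)$ by $\int yu\psi\,d\mu$. The complement of the event (1.3) contributes negligibly. On that event, (1.4) and Cauchy–Schwarz give
$$
\mathbb E\sum_{|\lambda_i|\le n}\frac{|\lambda_i|}{\lambda_i^2+\eta^2}\,|u_i[\zeta]|\,|u_i(\theta)|\lesssim r^{-1/4}n^{1/4}\log n .
$$
Integrating over $\theta$ and $\Gamma$, we obtain
$$
\mathbb E\big|\tau\big(\Pi^\perp(\mathcal L+\tfrac n2h)\big)\big|\lesssim n^{3/4}\log^3n\int_0^\infty\frac{r^{-1/4}\,dr}{(r+\delta)^2}\lesssim n^{3/4}\delta^{-5/4}\log^3n . \tag{3.4}
$$

Since $\delta\ge1/n$, (3.2)–(3.4) give $|\partial_a\mathbb E\Phi|\lesssim n^{-1/4}\delta^{-5/4}\log^3n$. Integration over $\delta\ge n^{\varepsilon-1}$ completes the proof. $\square$

Call $a$ a *centre* if $\delta_a=1-a\in[n^{\varepsilon-1},\frac12]$. A *satellite* of $a$ is a point
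$$
a'=a-\delta_a\,e^{-U\sqrt{\log n}},
$$
where $U$ is uniform on $[1,2]$ and independent of everything else. Two independent satellites $a_1,a_2$ of $a$ satisfy $|a_1-a_2|\approx\delta_a$ and $|s(a_1)-s(a_2)|\approx\delta_a^2$. Independent satellites of any two centres are at least $n^{-3}$ apart with probability tending to one.

**Lemma 3.3.** *If $V(k;\mathbf a)$ is admissible and $a'$ is a satellite of a centre $a$, then*
$$
\mathbb E\,|f(k;\mathbf a\,a')-f(k;\mathbf a\,a)|\lesssim\sqrt{\log n}.
$$

*Proof.* Let $G$ be the inverse kernel of $V(k+1;\mathbf a)$, and put $\varphi(w)=G(a-\delta_aw,0)/G(a,0)$. By (1.8) and Lemma 1.2, the difference equals $\log|\varphi(w_0)|$ up to a negligible error, where $w_0=e^{-U\sqrt{\log n}}$. By Lemma 3.2 its mean is $o(1)$. It therefore suffices to bound its negative part.

Let $\Lambda=\log\max_{|w|\le1}|\varphi|$. Since $|G(z,0)|\lesssim\sqrt n\,\|M_{V(k+1;\mathbf a)}^{-1}\|$ on the unit disc, Lemma 3.1 and (1.6) give $\mathbb E\Lambda\lesssim\log n$. By Jensen's formula, $\varphi$ has $O(\Lambda)$ zeros $w_j$ in $|w|\le\frac12$. Write
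$$
\varphi(w)=\varphi_1(w)\prod_j(1-w/w_j).
$$
Then $\varphi_1(0)=1$, $|\varphi_1|\le e^\Lambda$ on the unit disc, and $\varphi_1$ has no zero in $|w|\le\frac12$. Harnack's inequality gives $\big|\log|\varphi_1(w_0)|\big|\lesssim\Lambda w_0$. For each zero,
$$
\mathbb E_U\log^-|1-w_0/w_j|\le\frac1{\sqrt{\log n}}\int_{\mathbb R}\log^-|1-e^v|\,dv\lesssim\frac1{\sqrt{\log n}} .
$$
Summing over the zeros proves the lemma. $\square$

Thus independent satellites, each occurring at most once in a list, can be replaced one by one by their centres. This changes $f$ by $o_P(\log n)$.

**Lemma 3.4.** *If $V(k;\mathbf a)$ is admissible and $a,c$ are centres, then*
$$
X:=\big[f(k-1;\mathbf a\,c\,aa)-f(k;\mathbf a\,c)\big]-\big[f(k-1;\mathbf a\,aa)-f(k;\mathbf a)\big]=o_P(\log n).
$$

*Proof.* Lemma 3.2 gives $\mathbb EX=o(1)$. By (3.1), it suffices to bound $X$ from one side.

Let $\rho=\pi_{k-1}/\pi_k$ for the list $\mathbf a$. Write $\rho[p,q]$ and $\rho[p,q,r]$ for its divided differences at the nodes $s_p=s(p)$, $s_q=s(q)$, $s_r=s(r)$. Formula (1.7) and the three-term recurrence give
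$$
\rho[p,q]=-\frac{D_{k-1}[s_p,s_q]}{D_{k-1}\,\pi_k(s_p)\pi_k(s_q)},\qquad
\rho[p,q,r]=\frac{D_{k-1}[s_p,s_q,s_r]}{D_{k-1}\,\pi_k(s_p)\pi_k(s_q)\pi_k(s_r)},
$$
where $\pi_k(s)=D_k[s]/D_k$.

Let $\rho_0$ be the same quotient with $\mu$ in place of $W$. The function $K_{V(k+1;\mathbf a)}(z,0)$ is proportional to $z^ke_0(z)E(z)$ times the $\mu$-orthogonal polynomial of degree $k$ at $s(z)$. By Lemma 1.2, $\rho_0(s(z))=C_nz$ at the real points in question, for some $C_n\ne0$, with negligible relative error. At points at least $n^{-3}$ apart we therefore have, with the same accuracy,
$$
\rho_0[p,q]=-\frac{2C_npq}{1-pq},\qquad \rho_0[p,q,r]=\frac{4C_npqr}{(1-pq)(1-pr)(1-qr)} .
$$

The logarithms of $|\rho[\cdots]/\rho_0[\cdots]|$ are signed sums of values of $f$. Take six independent satellites: $a_1,a_2,a_3$ of $a$, and $c_1,c_2,c_3$ of $c$. By Lemma 3.3, the modulus of a first or second divided difference of $\rho$ at distinct satellites depends, up to $\approx$, only on their centres. The same formulae give
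$$
e^X\approx\max(\delta_a,\delta_c)^2\,\frac{|\rho[a_1,a_2,c_1]|}{|\rho[a_1,a_2]|} . \tag{3.5}
$$

*The case $c=a$.* The recursion for divided differences gives $|\rho[a_1,a_2,c_1]|\prec\delta_a^{-2}|\rho[a_1,a_2]|$. So $e^X\prec1$, and hence $X=o_P(\log n)$. For every centre $a$ we have thus shown that
$$
|\rho[a_1,a_2]|\approx\delta_a^2\,|\rho[a_1,a_2,a_3]| . \tag{3.6}
$$

In the remaining cases, put $Z=|\rho[a_1,a_2,c_1]|$.

*The case $\delta_c<\delta_a$.* We have
$$
\rho[a_1,a_2,a_3]=\rho[a_2,a_3,c_1]+\frac{s_{a_1}-s_{c_1}}{s_{a_1}-s_{a_3}}\big(\rho[a_1,a_2,c_1]-\rho[a_2,a_3,c_1]\big).
$$
The fraction has modulus $\prec1$, so $|\rho[a_1,a_2,a_3]|\prec Z$. By (3.6) and (3.5), $1\prec e^X$.

*The case $\delta_c>\delta_a$.* Let $R$ be $\rho$ minus its linear interpolant at $s_{a_1}$ and $s_{a_2}$. Newton's formula gives
$$
R(s_{c_i})=(s_{c_i}-s_{a_1})(s_{c_i}-s_{a_2})\,\rho[a_1,a_2,c_i],
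$$
so $|R(s_{c_i})|\prec\delta_c^4Z$. Hence $|R[c_1,c_2]|\prec\delta_c^2Z$ and $|\rho[c_1,c_2,c_3]|=|R[c_1,c_2,c_3]|\prec Z$. Applying (3.6) at $c$ gives $|\rho[c_1,c_2]|\prec\delta_c^2Z$. Therefore
$$
|\rho[a_1,a_2]|=\big|\rho[c_1,c_2]-R[c_1,c_2]\big|\prec\delta_c^2Z ,
$$
and again $1\prec e^X$. $\square$

We can now prove the main estimate.

**Theorem 3.5.** *Let $V=V^+$ or $V^-$, and let $a,c$ be centres with $\delta_a\le\delta_c$. Then*
$$
G_V(a,c)^2\approx\frac{\delta_a}{\delta_c}\,|G_V(a,a)|\,|G_V(c,c)| .
$$

*Proof.* Let $k=\dim V$. For a list $\mathbf a$ of centres, put
$$
Y_{\mathbf a}(a,c)=2f(k-1;\mathbf a\,ac)-f(k-1;\mathbf a\,aa)-f(k-1;\mathbf a\,cc).
$$
Let $G$ be the inverse kernel of $V(k;\mathbf a)$. By (1.8) and Lemma 1.2,
$$
Y_{\mathbf a}(a,c)=\log\frac{G(a,c)^2}{|G(a,a)G(c,c)|}+\log\frac{\delta_c}{\delta_a}+O(1).
$$
We must show that $Y_\emptyset(a,c)=o_P(\log n)$.

Apply (1.9) to independent satellites $a_1,a_2,c_1,c_2$. It gives
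$$
|\beta(a_1,a_2)\beta(c_1,c_2)|\le2\max_{i,j}|\beta(a_i,c_j)|^2 .
$$
By (1.8) and Lemma 3.3, this implies $\delta_a^2\delta_c^2|G(a,a)G(c,c)|\prec\delta_c^4G(a,c)^2$. Hence, for any two centres,
$$
Y_{\mathbf a}(a,c)\ge-|\log(\delta_c/\delta_a)|-o_P(\log n). \tag{3.7}
$$

Next we remove a linear term. Define
$$
\tilde f(\mathbf a)=f(k-1;\mathbf a)-\tfrac12\sum_{p\in\mathbf a}\big[f(k-1;pp)-f(k;\emptyset)\big].
$$
Repeated use of Lemma 3.4 gives
$$
\tilde f(\mathbf a\,aa)=\tilde f(\mathbf a\,cc)+o_P(\log n). \tag{3.8}
$$
The linear term cancels in $Y_{\mathbf a}$. Thus both $\tilde f(\mathbf a\,ac)-\tilde f(\mathbf a\,cc)$ and $\tilde f(\mathbf a\,ac)-\tilde f(\mathbf a\,aa)$ equal $\frac12Y_{\mathbf a}(a,c)+o_P(\log n)$.

Suppose that a list contains each of two centres at least twice. Apply (3.7) to the replacement of one copy of the first centre by the second, and also to the reverse replacement. If the centres are $a$ and $c$, we find that the change of $\tilde f$ has modulus at most
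$$
\tfrac12|\log(\delta_c/\delta_a)|+o_P(\log n). \tag{3.9}
$$

Fix an integer $m$. Choose centres $c=p_0,p_1,\dots,p_m=a$ whose distances from $1$ form a geometric progression. For $t\in\{0,1,2\}^m$, set $t_0=t_{m+1}=0$, and let $g(t)$ be the value of $\tilde f$ at the list containing $p_j$ exactly $5+t_j-t_{j+1}$ times. Increasing $t_j$ by one replaces a copy of $p_{j-1}$ by $p_j$. Let $\mathbf 1=(1,\dots,1)$, and let $t^j$ denote $t\in\{0,1\}^m$ with its $j$-th coordinate flipped. For $t\in\{0,1\}^m$, the following hold up to $o_P(\log n)$:

- $|g(t^j)-g(t)|\le(\log n)/(2m)$, by (3.9).
- $g(t+\mathbf 1)=g(\mathbf 1-t)$, by (3.8), since the arguments agree modulo $2$.
- $g(t+\mathbf 1)-g(t)=\frac12Y_{\mathbf a(t)}(a,c)$ for a certain list $\mathbf a(t)$, since adding $\mathbf 1$ replaces one copy of $c$ by $a$.

Enflo's inequality [7] states that every real function on $\{0,1\}^m$ satisfies
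$$
\sum_t\big(g(\mathbf 1-t)-g(t)\big)^2\le\sum_t\sum_{j=1}^m\big(g(t^j)-g(t)\big)^2 .
$$
Together with Cauchy–Schwarz, it gives
$$
2^{-m}\sum_t|Y_{\mathbf a(t)}(a,c)|\le\frac{\log n}{\sqrt m}+o_P(\log n).
$$
Lemma 3.1 allows us to take expectations. By Lemma 3.2, applied to one point of $\mathbf a(t)$ at a time, $\mathbb E|Y_{\mathbf a(t)}|=\mathbb E|Y_\emptyset|+o(1)$. Therefore
$$
\limsup_{n\to\infty}\frac{\mathbb E|Y_\emptyset(a,c)|}{\log n}\le\frac1{\sqrt m}.
$$
Since $m$ is arbitrary, the theorem follows. $\square$

## 4 The structured condition number

Let $\mathbf 1_j\in\mathbb R^n$ have ones in its first $j$ positions and zeros elsewhere, and put $\gamma_j=\|B^{-1}\mathbf 1_j\|_2$. A diagonal of $\Delta B$ applied to $x$ is a combination of such step vectors or of their reversals. We therefore estimate the $\gamma_j$ first.

**Lemma 4.1.** *For the symmetric Gaussian Toeplitz matrix $B$,*
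$$
\max_{1\le J\le n}\ \frac1{\sqrt{nJ}}\sum_{j\le J}\gamma_j^2\prec1 .
$$

*Proof.* It suffices to consider $J=n$ and the powers of two below $n$. The Taylor coefficients of $u[z]/(1-z)$ are the partial sums of the coefficients of $u[z]$. By Parseval's identity on the circle of radius $1-\frac1{2J}$,
$$
\sum_{j\le J}\gamma_j^2\lesssim\sum_{V=V^\pm}\int_0^\pi\!\!\int_0^\pi\frac{|G_V(z,w)|^2}{|1-z|^2}\,d\theta\,d\theta',\qquad z=\big(1-\tfrac1{2J}\big)e^{i\theta},\quad w=e^{i\theta'} . \tag{4.1}
$$
Fix $V$ and write $G=G_V$.

Fix an integer $m\ge2$, take $\varepsilon=1/(2m)$, and put $\delta_j=\frac14n^{-j/m}$. For $0\le j<m$, let *cell $j$* be the set where $\delta_{j+1}<|1-z|/8\le\delta_j$, with the lower bound omitted for $j=m-1$. Define the cells for $w$ in the same way. Cell $j$ has angular measure $O(\delta_j)$, and $|1-z|\gtrsim n^{-1/m}\delta_j$ on it. We estimate the part of (4.1) with $z$ in cell $j$ and $w$ in cell $l$. Each use of Markov's inequality below holds simultaneously for our $O(\log n)$ values of $J$.

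*The case $l\ge j-1$.* By Cauchy–Schwarz,
$$
|G(z,w)|^2\le\sum_i\frac{|u_i[z]|^2}{|\lambda_i|}\cdot\sum_i\frac{|u_i[w]|^2}{|\lambda_i|} .
$$
With probability tending to one, all $|\lambda_i|$ lie in $[n^{-2},n]$. By (1.4) and Markov's inequality, the integrals of the two factors over their cells are $\prec\delta_j\sqrt J$ and $\prec\delta_l\sqrt n$. The contribution to (4.1) is therefore $\prec n^{3/m}\sqrt{nJ}$.

*The case $l\le j-2$.* Here $|z-w|$ and $|1-zw|$ are both $\gtrsim n^{-1/m}\delta_l$. Use the centres $a_p=1-p\delta_j$ and $c_p=1-p\delta_l$ for $p=1,2$. Two applications of (1.9) give
$$
|\beta(z,w)|\le\sum_{p,q=1}^2\frac{|\beta(z,a_p)|\,|\beta(a_{3-p},c_{3-q})|\,|\beta(c_q,w)|}{|\beta(a_1,a_2)|\,|\beta(c_1,c_2)|} .
$$
Apply Theorem 3.5 to the three factors that contain neither $z$ nor $w$. Uniformly in $z$ and $w$, we obtain
$$
|G(z,w)|^2\prec n^{4/m}\,\frac{\delta_j}{\delta_l}\sum_{p,q=1}^2\frac{|G(a_p,z)|^2}{|G(a_p,a_p)|}\cdot\frac{|G(c_q,w)|^2}{|G(c_q,c_q)|} .
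$$
By Lemma 3.1, with probability tending to one, the logarithms of the denominators have modulus at most $\log^2n$. Apply (1.5) with $\phi(t)=1/|t|$ on that range and zero elsewhere, so that $\int\phi=4\log^2n$. By Markov's inequality, the integrals of the two quotients over their cells are $\prec\delta_j\sqrt J$ and $\prec\delta_l\sqrt n$. The contribution to (4.1) is thus $\prec n^{6/m}\sqrt{nJ}$.

There are $m^2$ pairs of cells, and $m$ is arbitrary. This proves the lemma. $\square$

**Theorem 4.2.** *Let $B=(t_{|i-j|})_{i,j=1}^n$ with independent standard normal $t_0,\dots,t_{n-1}$, and let $\kappa$ and $\kappa^S$ be given by (1.1). Fix $C_0\ge1$ and $\varepsilon>0$. With probability tending to one as $n\to\infty$, the following hold simultaneously for all solutions $x$ satisfying (1.2):*
$$
n^{-1/2-\varepsilon}\|x\|_2\le\kappa^S\le n^{\varepsilon}\Big(n^{-1/2}\|x\|_2+n^{1/4}\big(|x_1|+|x_n|\big)\Big), \tag{4.2}
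$$
$$
n^{3/4-\varepsilon}\le\frac{\kappa}{\kappa^S}\le n^{1+\varepsilon}. \tag{4.3}
$$
*For those $x$ that also satisfy $|x_1|+|x_n|\le C_0n^{-3/4}\|x\|_2$,*
$$
n^{1-\varepsilon}\le\frac{\kappa}{\kappa^S}\le n^{1+\varepsilon}. \tag{4.4}
$$

*Proof.* Write $\Delta B=\sum_{|p|<n}\tau_pZ_p$, where $Z_p$ has ones on the $p$-th diagonal and zeros elsewhere. Then $\|\Delta B\|_F^2=\sum_p(n-|p|)\tau_p^2$, so
$$
\|B^{-1}\Delta B\,x\|_2^2\le\|\Delta B\|_F^2\sum_{|p|<n}\frac{\|B^{-1}Z_px\|_2^2}{n-|p|} .
$$
For $p\ge0$ and $\ell=n-p$, summation by parts gives
$$
Z_px=x_n\mathbf 1_\ell+\sum_{j<\ell}(x_{p+j}-x_{p+j+1})\mathbf 1_j .
$$
By (1.2) and Cauchy–Schwarz,
$$
\frac{\|B^{-1}Z_px\|_2^2}{\ell}\lesssim x_n^2\,\frac{\gamma_\ell^2}{\ell}+\frac{\|x\|_2^2}{n^3}\sum_{j\le n}\gamma_j^2 .
$$
Since $B$ commutes with the reversal of coordinates, the same bound holds for $p<0$, with $\ell=n-|p|$ and $x_1$ in place of $x_n$.

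Lemma 4.1 gives $\sum_{j\le n}\gamma_j^2\prec n$. Summing over dyadic ranges of $\ell$, it also gives $\sum_\ell\gamma_\ell^2/\ell\prec\sqrt n$. Finally, $\Delta d$ adds at most $\|B^{-1}\|_2$ to $\kappa^S$, and $\|B^{-1}\|_2\prec n^{1/2}\le n^{-1/2}\|x\|_2$. This proves the upper bound in (4.2).

For the lower bound, let $x_{j_0}$ be an entry of largest modulus, so that $|x_{j_0}|\ge n^{-1/2}\|x\|_2$. By (1.2), $x_j/x_{j_0}\ge\frac12$ whenever $|j-j_0|\le n/(2C_0)$. Let $\Delta B$ have ones where $|i-j|\le n/(4C_0)$ and zeros elsewhere. Then $\|\Delta B\|_F\le n$ and $\|\Delta B\,x\|_2\gtrsim n^{3/2}|x_{j_0}|\ge n\|x\|_2$. Hence $\kappa^S\gtrsim\|x\|_2/\|B\|_2$, and (1.3) completes the proof of (4.2).

Condition (1.2) implies $|x_j|\le(1+C_0)n^{-1/2}\|x\|_2$ for all $j$. So (4.3) and (4.4) follow from (4.2) and Theorem 2.1, both used with a smaller $\varepsilon$. None of the events used depends on $x$. $\square$

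**Remark 4.3.** The perturbation used for the lower bound is symmetric, so Theorem 4.2 also holds when $\Delta B$ is restricted to symmetric Toeplitz matrices. The upper bound in (4.2), multiplied by $\|L\|_2$, holds for the structured partial condition number of any $L^Tx$.

**Remark 4.4.** The hypothesis $\|x\|_2\ge n$ ensures that the unstructured perturbation $\Delta d$ does not dominate. Some such hypothesis is necessary, because $\kappa^S\ge\|B^{-1}\|_2$ always. With the general weights of [10], it becomes $\alpha_d\|x\|_2\ge n\alpha_B$, and (4.3) and (4.4) are unchanged.

**Remark 4.5.** Reversal symmetry gives $\gamma_n\le\gamma_j+\gamma_{n-j}$, so Lemma 4.1 implies $\gamma_n\prec1$. By summation by parts, every vector $v$ satisfying the first condition in (1.2) obeys
$$
\|B^{-1}v\|_2\approx n^{-1/2}\|v\|_2 ,
$$
with no condition on its end entries. Since $\|B^{-1}\|_2\approx n^{1/2}$, the singular vector belonging to the smallest singular value of $B$ has inner product at most $n^{-1+o(1)}$ in modulus with every such unit vector. For a generic unit vector this inner product would be of order $n^{-1/2}$. This explains why the ratio exceeds $\sqrt n$.

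**Remark 4.6.** We have not shown that the condition on $x_1$ and $x_n$ in (4.4) can be dropped. It is used only for the short diagonals near the corners of $\Delta B$, and the bound $\sum_\ell\gamma_\ell^2/\ell\prec1$ would remove it. For $x=(1,2^2,\dots,n^2)^T$, the exponent is therefore only confined to $[3/4,1]$. Nonsymmetric, rectangular and non-Gaussian constraint matrices are not covered.

## References

1. J. Baik, P. Deift, E. Strahov, Products and ratios of characteristic polynomials of random Hermitian matrices, *J. Math. Phys.* 44 (2003).
2. B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).
3. E. Bogomolny, Spectral statistics of Toeplitz matrices, arXiv:2006.01006.
4. E. Bogomolny, O. Giraud, Statistical properties of structured random matrices, arXiv:2012.14322.
5. A. Böttcher, S. Grudsky, Structured condition numbers of large Toeplitz matrices are rarely better than usual condition numbers, *Numer. Linear Algebra Appl.* 12 (2005).
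6. J.-M. Combes, F. Germinet, A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, *J. Stat. Phys.* 135 (2009).
7. P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, *Ark. Mat.* 8 (1969).
8. D. J. Higham, N. J. Higham, Backward error and condition of structured linear systems, *SIAM J. Matrix Anal. Appl.* 13 (1992).
9. K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, *Duke Math. J.* 91 (1998).
10. H. Li, S. Wang, Partial condition number for the equality constrained linear least squares problem, arXiv:1603.08290.
11. N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, *Comm. Math. Phys.* 177 (1996).
12. A. Onatski, V. Kargin, The smallest singular value of large random rectangular Toeplitz and circulant matrices, arXiv:2412.17091.
13. V. Y. Pan, G. Qian, Condition numbers of random Toeplitz and circulant matrices, arXiv:1212.4551.
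14. S. M. Rump, Structured perturbations. Part I: Normwise distances, *SIAM J. Matrix Anal. Appl.* 25 (2003).
15. S. M. Rump, H. Sekigawa, The ratio between the Toeplitz and the unstructured condition number, *Oper. Theory Adv. Appl.* 199 (2010).
16. A. Sen, B. Virág, Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix, arXiv:1109.6463.
17. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
18. F. Wegner, Bounds on the density of states in disordered systems, *Z. Phys. B* 44 (1981).
19. W. Xu, Y. Wei, S. Qiao, Condition numbers for structured least squares problems, *BIT* 46 (2006).
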